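# Testing Graph Clusterability with Quantum Queries: The Exact Cost of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of distinguishing an expander from a graph with a sparse balanced cut, given quantum access to its adjacency lists. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres (FOCS'18) proved that a cut of conductance $\varepsilon$ raises the classical cost from $\sqrt n$ to $n^{1/2+\Omega(\varepsilon)}$. Their proof introduced a problem called **NoisyParities**. Known quantum testers pay a similar surcharge, using $n^{1/3+O(\varepsilon)}$ queries, but known quantum lower bounds stop at exponent $1/3$.

We determine the quantum query complexity of **NoisyParities** up to logarithmic factors. For degree $d$ and noise rate $\varepsilon$ it is $\tilde\Theta(n^{1/(3-\gamma)})$, where $(1-2\varepsilon)^2=(d-1)^{-\gamma}$, throughout the Kesten–Stigum regime $0<\gamma<1$. Hence the surcharge in quantum expansion testing is unavoidable. We also obtain a quantum lower bound for approximating MAX-CUT. The proof records the algorithm's queries in a database and measures progress by the Ising partition function of the recorded graph.

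## 1 Introduction

The most basic question about the cluster structure of a graph is whether it forms one well-connected cluster or has a sparse cut. On bounded degree graphs, a classical algorithm needs $\Omega(\sqrt n)$ queries to answer it [GR02]. Testers based on random walks use $n^{1/2+O(\mu)}$ queries, where $\mu$ is proportional to the conductance of the cuts they must detect [KS11, NS10]. Czumaj, Peng and Sohler [CPS15] and Chiplunkar et al. [CKKMP18] extended this approach to $k$ clusters.

The latter paper also showed that the term $\mu$ in the exponent is necessary. Its hard instances attach noisy parities to the edges of a random graph. Only cycles carry information, and the signal on a cycle decays exponentially with its length.

With quantum queries, Ambainis, Childs and Liu [ACL11] gave an expansion tester of complexity $n^{1/3+O(\mu)}$, later improved by Apers [Ape20], and proved a lower bound of $\tilde\Omega(n^{1/4})$. Kayal, Sen and Szabó [KSS26] recently raised the lower bound to $\Omega(n^{1/3}/\log^{4/3}n)$. To our knowledge, no lower bound accounts for the term $\mu$.

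This raises two questions. Does noise cost a polynomial factor when queries are quantum? If so, what is that factor? The classical argument does not settle either question. It follows the few cycles that an algorithm discovers, whereas a quantum walk can make many paths interfere without identifying any of them.

In this work we answer both questions. We now define the problems, state the results, and outline the proofs.

### 1.1 Problem Statement

We write parities as signs, and set
$$\theta=1-2\varepsilon,\qquad \gamma=\frac{\ln(1/\theta^2)}{\ln(d-1)}.$$

**Definition 1** ([CKKMP18]). In **NoisyParities**$(d,\varepsilon)$, each of $n$ vertices has $d$ *slots*. A uniformly random perfect matching of the $N=dn$ slots defines a $d$-regular multigraph $G$. Its edges get labels $y_e\in\{\pm1\}$ in one of two equally likely ways.

1. The YES case: the labels are independent and uniform.
2. The NO case: a hidden $X\in\{\pm1\}^n$ is drawn uniformly. Given $X$, the labels are independent with $\Pr[y_e=y]=(1+\theta yX_e)/2$, where $X_e=X_uX_v$ for an edge joining $u$ and $v$.

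The algorithm must identify the case with probability at least $2/3$.

**Definition 2** ([CKKMP18], with $k=1$ and balanced parts). The conductance of a set $S$ in a $d$-regular multigraph is $|E(S,\bar S)|/(d|S|)$. **PartitionTesting**$(1,\varphi_{\rm in},\varphi_{\rm out},1)$ is the problem of distinguishing two types of graphs.

1. The YES case: every nonempty set of at most half the vertices has conductance at least $\varphi_{\rm in}$.
2. The NO case: some set of exactly half the vertices has conductance at most $\varphi_{\rm out}$.

**Queries and Complexity.** A query is the unitary $|s,a\rangle\mapsto|s,a\oplus\mathrm{ans}(s)\rangle$. In **NoisyParities**, $s$ is a slot, and the answer is its partner together with the edge label. Querying a whole vertex, as in [CKKMP18], changes the count by at most a factor $d$. For unlabeled graphs, $s=(v,i)$ and the answer is the $i$-th neighbor of $v$. We count only queries. Hidden constants may depend on $d$ and $\varepsilon$, which are fixed.

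### 1.2 Algorithmic Results

The condition $\gamma<1$ is the Kesten–Stigum condition $(d-1)\theta^2>1$.

**Theorem 1.** *Let $d\ge3$ and $0<\gamma<1$. There is a quantum algorithm for* **NoisyParities**$(d,\varepsilon)$ *that makes $O(n^{1/(3-\gamma)}\log n)$ queries.*

The exponent rises from $1/3$ to $1/2$ as the noise approaches the Kesten–Stigum threshold.

### 1.3 Lower bound Results

Our main result is that this exponent is optimal.

**Theorem 2.** *Let $d\ge3$ and $0<\gamma<1$. Every quantum algorithm for* **NoisyParities**$(d,\varepsilon)$ *makes $\Omega\big((n/\log^2n)^{1/(3-\gamma)}\big)$ queries.*

The reductions of [CKKMP18] then give two applications.

**Theorem 3.** *For every constant $0<\varphi_{\rm out}<1/7$, solving* **PartitionTesting**$(1,1/7,\varphi_{\rm out},1)$ *on $16$-regular multigraphs takes $\Omega(n^{1/3+\varphi_{\rm out}/7})$ quantum queries.*

**Theorem 4.** *For every constant $0<\varepsilon'<1/2$, approximating the MAX-CUT value of bounded degree graphs within a factor $2-\varepsilon'$ takes $n^{1/3+\Omega(\varepsilon'/\log(1/\varepsilon'))}$ quantum queries. The constant in the exponent is absolute.*

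**Remark.** The NO instances of Theorem 3 are $\Omega(\varphi_{\rm out})$-far from having conductance $2\varphi_{\rm out}$. Deleting loops and merging parallel edges changes expansion by at most a constant factor. So the theorem applies to expansion testing of simple graphs, and the exponent $1/3+O(\mu)$ of [ACL11, Ape20] is optimal up to the constant multiplying $\mu$.

### 1.4 Our techniques

#### 1.4.1 The algorithm

We use Apers's idea of a seed set [Ape20]. The algorithm reads a ball with $M$ leaves and guesses each leaf's sign relative to the root by multiplying labels. In the NO case, the normalized vector of guesses has squared overlap about $M^{1-\gamma}/n$ with the eigenvectors of the signed adjacency matrix that lie outside the bulk of its spectrum. Amplitude estimation detects this overlap. The total cost is about $M+\sqrt{n/M^{1-\gamma}}$, which is smallest at $M=n^{1/(3-\gamma)}$.

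#### 1.4.2 The lower bound

Following Zhandry [Zha19], we replace the random input by a superposition of small databases of edges. We then turn a YES execution into an approximate NO execution by attaching to each database $D$ the square root of its likelihood, as a function of $X$.

This map is exact when a query records an edge. It errs only when a query *erases* one. The error is about $\sqrt{\|W\|/n}$, where $W$ is the Ising correlation matrix of $D$. For a forest with $q$ edges, $\|W\|$ is at most about $q^{1-\gamma}$. Summing over $q$ queries gives the threshold $q^{3-\gamma}\approx n$.

**The main challenge.** Beyond $n^{1/3}$ queries, the database can contain polynomially many overlapping cycles. We control all of them with one potential, the logarithm of the Ising partition function of $D$. A switching argument bounds both $\|W\|$ and the increments of this potential, but the bound involves a derivative of the potential in the noise parameter. We therefore let each database choose its own noise parameter, at a linear penalty. At the optimal choice the derivative is automatically bounded.

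### 1.5 Related Work

The noisy parity construction has been reused for classical lower bounds in [PS26, Mel26]. Wan and Xu [WX26] study classical queries in a closely related matching model. They give a sublinear algorithm in the range corresponding to $\gamma<1/2$ and leave the sharp classical exponent open.

Recording methods were extended to nonuniform product distributions by Hamoudi and Magniez [HM23], and to permutations by Rosmanis [Ros21] and Carolan [Car25]. Our recording oracle is the analogue of Carolan's for labeled matchings. We need it to be accurate up to $o(\sqrt N)$ queries. We prove this in Appendix A, without claiming priority for that range. The proof uses harmonic representations of functions on matchings, a notion studied by Filmus and Lindzey [FL22]. Lemma 3 is a variant of the switching lemma for the Ising model [GHS70, Aiz82].

## 2 Preliminaries

We use the following known results. The first two hold for fixed $d\ge3$.

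**Fact 1** ([Fri08, Bor20]). *With probability $1-o(1)$, the graph $G$ has at most $\log n$ loops and parallel edges, has at most one cycle in each ball of radius $c_d\log n$, and has second adjacency eigenvalue at most $2\sqrt{d-1}+o(1)$.*

**Fact 2** ([MOP20]). *Suppose a simple $d$-regular graph on $n$ vertices has at most one cycle in each ball of radius $\Omega(\log n)$. With probability $1-o(1)$, a uniformly random signing of its adjacency matrix has norm at most $2\sqrt{d-1}+o(1)$.*

**Fact 3** ([GSLW19, BHMT02]). *Let $A$ be a symmetric $n\times n$ matrix with $O(1)$ nonzero entries per row, all bounded. Fix $0<\lambda_0<\lambda_1$, and let $\Pi$ project onto the eigenvalues of absolute value at least $\lambda_1$. There is a measurement using $O(\log n)$ sparse-access queries that accepts each unit vector $\sigma$ with probability at least $\|\Pi\sigma\|^2/2$, and with probability at most $n^{-2}$ if $\|A\|\le\lambda_0$.*

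*For $p=\Omega(1/n)$, amplitude estimation distinguishes acceptance probability at least $p$ from at most $n^{-2}$, with any constant confidence, in $O(p^{-1/2})$ calls.*

## 3 Algorithm for NoisyParities

This section proves Theorem 1. We first assume an oracle for a spectral test, and then implement it.

### 3.1 The algorithm given a spectral oracle

Let $A$ be the signed adjacency matrix of $G$ after all loops and parallel edges are dropped. Define
$$p_1(x)=x,\qquad p_2(x)=x^2-d,\qquad p_{r+1}(x)=xp_r(x)-(d-1)p_{r-1}(x).$$
Suppose the ball of radius $r+1$ around $v$ is a tree. Then $p_r(A)e_v$ is supported on the $M=d(d-1)^{r-1}$ vertices at distance $r$. Its entry at such a vertex is the product of the labels on the path from $v$.

Fix $\nu$ with $\sqrt{d-1}<\nu<(d-1)\theta$. For $|x|\le2\sqrt{d-1}$, both roots of $\zeta^2-x\zeta+d-1$ have modulus $\sqrt{d-1}$. By continuity we can fix $\lambda_1>\lambda_0>2\sqrt{d-1}$ such that
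$$|p_r(x)|=O(\nu^r)\quad\text{for }|x|\le\lambda_1.\tag{1}$$
Let $\Pi$ be as in Fact 3, and set $r=\lfloor\log_{d-1}n/(3-\gamma)\rfloor$ and $p=\theta^{2r}M/(9n)$. The oracle receives an explicit unit vector $\sigma$. It answers "small" if $\|A\|\le\lambda_0$ and "large" if $\|\Pi\sigma\|^2\ge p$.

**Algorithm 1** (SeedTest)

1. Repeat a sufficiently large constant number of times:
   - Pick a uniformly random vertex $v$ and read its ball of radius $r+1$.
   - If the ball is a tree, give $\sigma_v=p_r(A)e_v/\sqrt M$ to the oracle.
2. Answer NO if the oracle ever said "large", and YES otherwise.

**Lemma 1** (the YES case). *With probability $1-o(1)$, $\|A\|\le2\sqrt{d-1}+o(1)$.*

*Proof.* By Fact 1, dropping loops and parallel edges frees $O(\log n)$ slots. Take a separate $d$-regular graph on $\Theta(n)$ vertices with logarithmic girth. Delete from it edges at pairwise distance $\Omega(\log n)$, and join their endpoints to the freed slots.

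The result is simple and regular. Every path through the new part has length $\Omega(\log n)$, so the hypothesis of Fact 2 holds. The matrix $A$ is a principal submatrix of a random signing of this graph. ∎

**Lemma 2** (the NO case). *With probability at least $0.9$, some trial has $\|\Pi\sigma_v\|^2\ge p$.*

*Proof.* Since $M=o(\sqrt n)$, the sampled balls are disjoint trees with probability $1-o(1)$. On such a tree, $(p_r(A)X)_v=X_vY$. Here $Y$ sums, over the $M$ paths from $v$, the product of the signs $y_eX_e$. These signs are independent with mean $\theta$, so
$$\mathbb EY=\theta^rM,\qquad \mathbb EY^2=O\Big(M\sum_{j\le r}(d-1)^j\theta^{2j}\Big)=O(\theta^{2r}M^2).$$
By the Paley–Zygmund inequality, $Y\ge\theta^rM/2$ with constant probability, independently in each trial.

By (1), the entries of $p_r(A)(I-\Pi)X$ have mean square $O(\nu^{2r})=o(\theta^{2r}M^2)$. So all the sampled entries are $o(\theta^rM)$ with probability $1-o(1)$. Subtracting, some trial has $|\langle\sigma_v,\Pi X\rangle|\ge\theta^r\sqrt M/3$ with probability at least $0.9$. The lemma follows because $\|X\|^2=n$. ∎

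### 3.2 Implementing the oracle

*Proof of Theorem 1.* A row of $A$ costs $O(d)$ queries. Preparing $\sigma_v$ costs none once its ball has been read. So Fact 3 implements each oracle call, with small constant error, in $O(p^{-1/2}\log n)$ queries.

Since $\theta^{2r}=\Theta(M^{-\gamma})$ and $n=\Theta(M^{3-\gamma})$, we have $p^{-1/2}=\Theta(M)$. The total is $O(M\log n)$ queries. Lemmas 1 and 2 give correctness. ∎

## 4 Quantum Lower Bound for NoisyParities with Applications

We prove the following form of the main theorem.

**Theorem 2 (restated).** *Let $0<\gamma<1$. For a quantum algorithm making $1\le q\le\sqrt N/20$ queries, the acceptance probabilities in the YES and NO cases differ by*
$$O\Big(\log n\sqrt{q^{3-\gamma}/n}+1/\log n\Big).$$

Section 4.1 sets up notation, Section 4.2 derives the applications, and Section 4.3 contains the proof.

### 4.1 Preliminaries and notation

#### 4.1.1 The recording oracle

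Suppose the input is a uniform perfect matching in which each edge $e$ gets an independent label from a distribution $p_e$ of full support. This covers the YES case, and also the NO case for each fixed $X$.

A *database* $D$ is a labeled partial matching of the slots. Databases form an orthonormal basis of a new register. For a slot $s$ that is free in $D$, let
$$R_s|D\rangle=\sum_{b\ne s\text{ free}}\ \sum_{y=\pm1}\sqrt{\frac{p_{sb}(y)}{N-2|D|-1}}\ |D+(sb,y)\rangle .$$
Set $R_s|D\rangle=0$ if $s$ is matched in $D$.

For fixed $s$, the register splits into orthogonal *blocks*. There is one block for each *base* $D$ in which $s$ is free, spanned by $|D\rangle$ and the vectors $|D+(sb,y)\rangle$. On this block define
$$C_s=I-ww^\dagger,\qquad w=|D\rangle-R_s|D\rangle,\qquad \|w\|^2=2.$$
This reflection exchanges $|D\rangle$ and $R_s|D\rangle$.

Let $C$ apply $C_s$ when the query register holds $s$. Let $P$ add the answer that the database holds for $s$ to the answer register, and do nothing if $s$ is free. The *recording oracle* starts from the empty database and answers each query by $CPC$. It holds at most $q$ edges during the first $q$ queries.

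**Theorem 5.** *For $q\le\sqrt N/20$, replacing the random input by the recording oracle changes the acceptance probability of a $q$-query algorithm by $O(q/\sqrt N)$, uniformly in the distributions $p_e$.*

The proof is in Appendix A.

#### 4.1.2 Even subgraphs

We view a database as a multigraph on all $n$ vertices, of maximum degree at most $d$. For an edge set $E$, let $\partial E$ be its set of odd-degree vertices. Write $uv$ for $\{u\}\triangle\{v\}$. For $0<z<1$ define
$$Z_z(u,v)=\sum_{E\subseteq D:\ \partial E=uv}z^{|E|},\qquad Z_z=Z_z(D)=\sum_{E\subseteq D:\ \partial E=\emptyset}z^{|E|}.$$
Let $W_z$ be the matrix with entries $Z_z(u,v)$. Expanding the product gives
$$\mathbb E_X\Big[X_uX_v\prod_{e\in D}(1+zy_eX_e)\Big]=\sum_{\partial E=uv}z^{|E|}\prod_{e\in E}y_e.\tag{2}$$
Taking all $y_e=1$ shows that $Z_z(u,v)\le Z_z$ in every multigraph. Adding an edge between $u$ and $v$ changes $Z_z$ to $Z_z+zZ_z(u,v)$.

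### 4.2 Reductions to PartitionTesting and MAX-CUT

Both reductions are from [CKKMP18]. Each query to the new graph is simulated coherently by $O(d)$ queries to the original instance.

*Proof of Theorem 3.* Take $d=16$ and $\varepsilon=0.9\varphi_{\rm out}$. Form the 2-lift on $[n]\times\{\pm1\}$, in which an edge between $u$ and $v$ with label $y$ joins $(u,x)$ to $(v,xy)$ for both values of $x$.

In the NO case, the set $\{(v,X_v)\}$ has conductance equal to the fraction of edges with $y_e\neq X_e$. This is at most $\varphi_{\rm out}$ with probability $1-o(1)$.

For the YES case, note that the spectrum of the lift is the union of the spectra of $G$ and of its full signed adjacency matrix. By Fact 1, the edges dropped from $A$ form vertex-disjoint loops and double edges, so they contribute norm at most $2$. By Fact 1 and Lemma 1, the second eigenvalue of the lift is at most $2\sqrt{15}+3$ with probability $1-o(1)$. Its conductance is then at least $\frac12\big(1-\frac{2\sqrt{15}+3}{16}\big)>\frac17$.

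Finally, $4\varepsilon/\ln15\le\gamma<1$, so
$$\frac1{3-\gamma}\ge\frac13+\frac\gamma9>\frac13+\frac{\varphi_{\rm out}}7.$$
Theorem 2 now gives the bound. ∎

*Proof of Theorem 4.* Keep only the edges labeled $-1$. It is shown in [CKKMP18] that, with probability $1-o(1)$, the maximum cut of this graph is at most $(1+O(d^{-1/2}))dn/8$ in the YES case and at least $(1-2\varepsilon-o(1))dn/4$ in the NO case.

Take $\varepsilon$ to be a small absolute multiple of $\varepsilon'$, and $d$ a large absolute multiple of $1/\varepsilon'^2$. The two values then differ by a factor greater than $2-\varepsilon'$, and $\gamma=\Theta(\varepsilon'/\log(1/\varepsilon'))$ is below $1$. Apply Theorem 2. ∎

### 4.3 Query Lower Bound for NoisyParities

#### 4.3.1 A switching inequality

Let
$$m_z=\max_a\sum_{Q}z^{2|Q|},$$
where $Q$ ranges over the simple paths of $D$ that start at $a$, including the path of length zero.

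**Lemma 3.** *For all vertices $o$ and $v$,*
$$(W_z^2)(o,v)\le m_z\sum_{\partial E_1=\emptyset,\ \partial E_2=ov}(1+|E_1|+|E_2|)\,z^{|E_1|+|E_2|}.$$

*Proof.* For $O\subseteq D$, let $D/O$ be the multigraph with edge set $D\setminus O$ whose vertices are the components of $([n],O)$. Let $Y_O(a,b)$ be the quantity $Z_{z^2}(\cdot,\cdot)$ of $D/O$, evaluated at the components of $a$ and $b$. Let $\kappa(O)$ be the number of even subgraphs of $O$.

Consider pairs with $\partial E_1=ox$ and $\partial E_2=xv$. Group them by $O=E_1\triangle E_2$, which satisfies $\partial O=ov$, and by $I=E_1\cap E_2$. Given $O$ and $I$, such a pair is specified by a set $E_1\cap O$ with boundary $ox\,\triangle\,\partial I$. There are $\kappa(O)$ such sets if this boundary meets every component of $O$ evenly, and none otherwise. Hence
$$Z_z(o,x)Z_z(x,v)=\sum_{\partial O=ov}z^{|O|}\kappa(O)\,Y_O(o,x).\tag{3}$$

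Let $U$ consist of $o$ and the endpoints of the edges in $O$. Every vertex of $O$ outside $\partial O$ has degree at least two, so $|U|\le|O|+1$.

A set $I$ counted by $Y_O(o,x)$ connects $x$ to $o$ in $D/O$. It therefore contains a simple path $Q$ of $D$ from $x$ to some $a\in U$, possibly of length zero. The remainder $I\setminus Q$ is counted by $Y_O(o,a)$, which is at most $Y_O(o,o)$. Summing over $x$, $a$ and $Q$ gives
$$\sum_xY_O(o,x)\le(|O|+1)\,m_z\,Y_O(o,o).$$

Substitute this into the sum of (3) over $x$. By the grouping above with $x=o$, the term $z^{|O|}\kappa(O)Y_O(o,o)$ is the total weight of the pairs with $\partial E_1=\emptyset$, $\partial E_2=ov$ and $E_1\triangle E_2=O$. Each such pair has $|O|\le|E_1|+|E_2|$. ∎

#### 4.3.2 The potential

Let $\tau=1/\ln n$, and take $n$ large enough that $\theta+2\tau<1$. Define
$$\Phi(D)=\min_{\theta\le z\le\theta+2\tau}\big[\ln Z_z(D)+(\theta+2\tau-z)\big].$$
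The function $\Phi$ is nonnegative, vanishes on the empty database, ignores labels, and cannot decrease when an edge is added. Call $D$ *quiet* if $\Phi(D)<\tau$.

**Lemma 4.** *Let $D$ be quiet with at most $q$ edges, and let $z$ attain the minimum. Then:*

1. $Z_\theta\le Z_z\le e^\tau$;
2. $\sum_xZ_z(u,x)^2=O(q^{1-\gamma})$ *for every vertex $u$*;
3. $\|W_\theta\|=O(q^{1-\gamma}\log^2n)$.

*Proof.* Both terms in the definition of $\Phi$ are nonnegative. This gives the first claim, and also $z>\theta+\tau$. Since $z$ is a minimizer and is not the left endpoint,
$$\tfrac{d}{dz}Z_z\le Z_z.\tag{4}$$

For the second claim, let
$$B=\max_u\sum_xZ_z(u,x)^2,\qquad S=\max_a\sum_xz^{2\,\mathrm{dist}(a,x)}.$$
For $j\le h:=\lceil\log_{d-1}q\rceil$ we have $z^{2j}=O(\theta^{2j})$. Each component has at most $q+1$ vertices. Therefore
$$S=O\Big(\sum_{j\le h}(d-1)^j\theta^{2j}+q\theta^{2h}\Big)=O(q^{1-\gamma}).$$

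Every simple path from $a$ to $x$ is counted by $Z_z(a,x)$ and has length at least $\mathrm{dist}(a,x)$. By the Cauchy–Schwarz inequality,
$$m_z\le\max_a\sum_xz^{\mathrm{dist}(a,x)}Z_z(a,x)\le\sqrt{SB}.$$
Lemma 3 with $o=v$, together with (4), gives
$$B\le m_z\big(Z_z^2+2zZ_z\tfrac{d}{dz}Z_z\big)\le3Z_z^2m_z.$$
Combining the two inequalities, both $B$ and $m_z$ are $O(S)$. This proves the second claim.

For the third claim, apply Lemma 3 at $\theta$, where $m_\theta\le m_z$. Split its sum according to $\ell=|E_1|+|E_2|$.

- The pairs with $\ell\le4\ln^2n$ contribute $O(\log^2n)\,Z_\theta(o,v)$.
- For larger $\ell$, we have $(1+\ell)(\theta/z)^\ell\le(1+\ell)e^{-\tau\ell/2}\le1/n$. These pairs contribute at most $Z_z^2/n$.

Thus, entrywise,
$$W_\theta^2\le O(q^{1-\gamma})\big(\log^2n\cdot W_\theta+\mathbf 1\mathbf 1^\top/n\big).$$
These matrices are symmetric and nonnegative, so $\|W_\theta\|^2\le O(q^{1-\gamma})(\log^2n\,\|W_\theta\|+1)$. The claim follows since $\|W_\theta\|\ge1$. ∎

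#### 4.3.3 Bounding the error in each query

From now on, $C_s$ refers to the YES recording oracle. The NO recording oracle has an extra register $L^2(\{\pm1\}^n)$, with the uniform measure, which starts as the constant function $1$. It applies the reflection $C_s^X$ defined by $p_e(y)=(1+\theta yX_e)/2$, controlled on $X$. Its acceptance probability is the average over $X$ of the acceptance probabilities for fixed $X$.

Define two linear maps:
$$F|D\rangle=f(D)|D\rangle,\qquad f(D)=\max\{0,\,1-\Phi(D)/\tau\},$$
$$J|D\rangle=|D\rangle\otimes\phi_D,\qquad \phi_D(X)=\prod_{e\in D}\sqrt{1+\theta y_eX_e}.$$
By (2) and Lemma 4,
$$\big|\|\phi_D\|^2-1\big|\le Z_\theta-1\le2\tau\quad\text{for quiet }D.\tag{5}$$
Put $\Delta=\log n\sqrt{q^{1-\gamma}/n}$.

**Lemma 5.** *On each block whose base $D$ has at most $q$ edges,*
$$\|FC_s-C_sF\|=O(\Delta)\qquad\text{and}\qquad\|C_s^XJF-JFC_s\|=O(\Delta).$$

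*Proof.* If $D$ is not quiet, then $F$ vanishes on the whole block and both operators are zero. So let $D$ be quiet, with minimizer $z$. Let $u$ be the vertex of $s$, and put $N_D=N-2|D|-1$.

*The first bound.* Adding an edge from $s$ to a slot of the vertex $v$ increases $\Phi$ by at most
$$\ln\big(1+zZ_z(u,v)/Z_z\big)\le Z_z(u,v).$$
By Lemma 4,
$$\|(F-f(D)I)w\|^2\le\frac{d}{\tau^2N_D}\sum_vZ_z(u,v)^2=O(\Delta^2).$$
Since $C_s=I-ww^\dagger$, the commutator has norm at most $2\|w\|\,\|(F-f(D)I)w\|=O(\Delta)$.

*The second bound.* Write $C_s^X=I-w_Xw_X^\dagger$. Pointwise in $X$, the definitions give $Jw=\phi_D(X)\,w_X$. For a vector $\psi$ in the block, they also give
$$w_X^\dagger J\psi=\phi_D(X)\Big(w^\dagger\psi-\theta X_u\sum_vc_vX_v\Big),$$
where
$$c_v=\frac1{\sqrt{2N_D}}\sum_{b\text{ at }v}\ \sum_yy\,\psi(D+(sb,y)).$$
Here $b$ ranges over the free slots of $v$ other than $s$, so $\|c\|^2\le d\|\psi\|^2/N_D$. The terms containing $w^\dagger\psi$ cancel, leaving
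$$(C_s^XJ-JC_s)\psi=w_X\,\phi_D(X)\,\theta X_u\sum_vc_vX_v.$$
By (2) and Lemma 4, the squared norm of this vector is
$$2\theta^2\sum_{v,v'}\bar c_vc_{v'}\,\mathbb E_X[\phi_D^2X_vX_{v'}]\le2\|W_\theta\|\,\|c\|^2=O(\Delta^2)\|\psi\|^2.$$

Adding an edge at most doubles $\|\phi_D\|^2$, so (5) gives $\|J\|\le2$ on the block. The claim now follows from
$$C_s^XJF-JFC_s=(C_s^XJ-JC_s)F+J(C_sF-FC_s).\qquad∎$$

#### 4.3.4 Wrapping Up

*Proof of Theorem 2.* Let $\psi_{\rm Y}$ and $\psi_{\rm N}$ be the final states of the algorithm with the two recording oracles.

Distinct blocks have orthogonal images under all the operators in Lemma 5, as do distinct values of the query register. So its bounds hold for the controlled operators on every state of the YES execution. The maps $F$ and $J$ commute with $P$ and with the algorithm's own unitaries. Also, $F$ fixes the initial YES state, and $J$ sends it to the initial NO state. Telescoping over the $2q$ reflections gives
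$$\|F\psi_{\rm Y}-\psi_{\rm Y}\|=O(q\Delta),\qquad\|\psi_{\rm N}-JF\psi_{\rm Y}\|=O(q\Delta).$$

Let $\Pi_{\rm acc}$ be the accepting projector. The vector $F\psi_{\rm Y}$ is supported on quiet databases, so (5) gives
$$\|\Pi_{\rm acc}JF\psi_{\rm Y}\|^2=(1\pm2\tau)\,\|\Pi_{\rm acc}F\psi_{\rm Y}\|^2.$$
The two acceptance probabilities therefore differ by $O(q\Delta+\tau)$.

By Theorem 5, returning to the true inputs costs a further $O(q/\sqrt N)=O(q\Delta)$. This proves the restated theorem. Success probability $2/3$ requires a difference of at least $1/3$, which forces $q^{3-\gamma}=\Omega(n/\log^2n)$. ∎

## A Proof of Theorem 5 from Section 4.1

Throughout, $N$ is large and $t\le\sqrt N/10$.

For a database $D$, let
$$V|D\rangle=\sum_{\mathcal I\supseteq D}\sqrt{\Pr[\mathcal I\mid\mathcal I\supseteq D]}\ |\mathcal I\rangle,$$
where $\mathcal I$ ranges over complete inputs. The true execution starts from $V|\emptyset\rangle$ and answers queries by $P$. If $s$ is free in $D$, then $VR_s|D\rangle=V|D\rangle$. If the queried slot is matched, then $PV=VP$.

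For each pair $e$ of slots, change the basis of its label space. Call $\sum_y\sqrt{p_e(y)}|y\rangle$ *plain*, and call a unit vector orthogonal to it *marked*. In this basis, $V$ extends $D$ by a uniform superposition of matchings made of plain edges.

Let $L_a$ delete the edge at slot $a$ if there is one and it is plain, and return zero otherwise. On databases of a fixed size, $L_a^\dagger$ is a multiple of $R_a$. A vector $\psi$ is *harmonic* if $L_a\psi=0$ for all $a$. Let $\mathcal H_t$ be the space of harmonic vectors supported on databases with $t$ edges, and let $\mathcal H_{\le t}=\bigoplus_{j\le t}\mathcal H_j$.

Both $V$ and $L_a$ preserve the set of marked edges. In the next two proofs we fix that set and delete its slots. This leaves unlabeled matchings on $N'=N-O(\sqrt N)$ slots.

**Lemma 6.** *Let $\psi\in\mathcal H_t$, and let $\chi$ be any vector supported on databases with $t'$ edges. If $t'<t$, then $\langle V\chi,V\psi\rangle=0$. If $t'=t$, then*
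$$\langle V\chi,V\psi\rangle=\langle\chi,\psi\rangle+O(t/N)\|\chi\|\|\psi\|.$$

*Proof.* Fix a matching $D_0$ with $t-j$ edges, and let $E$ range over the matchings of $j$ edges on its free slots. We claim that, for any set $T$ of free slots,
$$\sum_{E\text{ covers }T}\psi(D_0+E)=\sum_{E\text{ covers exactly }T}\psi(D_0+E).$$

We use induction on $j$, the case $j=0$ being trivial. If $j>0$ and $T=\emptyset$, both sides vanish, the left by harmonicity. Otherwise pick $a\in T$ and split the left side according to the partner of $a$.

- Suppose the partner lies outside $T$, and fix the other $j-1$ edges. These cover $T\setminus\{a\}$, so the partner ranges over all remaining slots. The sum is zero because $L_a\psi=0$.
- Suppose the partner is $b\in T$. Apply the induction hypothesis to $D_0+ab$ and $T\setminus\{a,b\}$.

This proves the claim. Inclusion–exclusion now gives, for any set $U$ of free slots,
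$$\sum_{E\text{ avoids }U}\psi(D_0+E)=\sum_{E\text{ lies inside }U}\psi(D_0+E).\tag{6}$$

Let $a_j$ be the probability that a uniform perfect matching contains $j$ given disjoint pairs. The inner product of $V|D\rangle$ and $V|D'\rangle$ is $a_{|D\cup D'|}/\sqrt{a_{|D|}a_{|D'|}}$ if $D\cup D'$ is a matching, and zero otherwise.

Fix $D$ with $t'$ edges. Group the matchings $D'$ by $D_0=D\cap D'$, and apply (6) with $U$ equal to the slots of $D\setminus D_0$. If $t'<t$, then $U$ is too small to contain $E$, so every group vanishes. If $t'=t$, we get
$$\langle D|V^\dagger V\psi\rangle=\sum_{j=0}^t\frac{a_{t+j}}{a_t}(K_j\psi)(D).$$
Here $K_j$ sums over all ways to choose $j$ edges of $D$ and rematch their slots. The matrix $K_j$ is symmetric and nonnegative, with row sums $\binom tj(2j-1)!!\le(2t)^j$. Also $K_0=I$ and $a_{t+j}/a_t\le(N'-4t)^{-j}$. The terms with $j\ge1$ thus have total norm $O(t/N)$. ∎

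So the spaces $V\mathcal H_j$ are mutually orthogonal, and $V$ preserves inner products on $\mathcal H_{\le t}$ up to $O(t/N)$ times the product of the norms.

Moreover, every vector on databases with at most $t$ edges has the same image under $V$ as a unique vector of $\mathcal H_{\le t}$. Indeed, the orthogonal complement of $\mathcal H_t$ among vectors with $t$ edges is spanned by the vectors $R_a|D\rangle$ with $|D|=t-1$. Each of these can be replaced by $|D\rangle$, and we continue by induction.

**Lemma 7.** *If $\chi$ is supported on databases with $t$ edges, then*
$$\mathrm{dist}(\chi,\mathcal H_t)^2\le\frac2N\sum_a\|L_a\chi\|^2.$$

*Proof.* We may assume $t\ge1$. We show that every nonzero eigenvalue of $H=\sum_aL_a^\dagger L_a$ is at least $N/2$.

The vector $H|D\rangle$ is $2t|D\rangle$ plus the images of $|D\rangle$ under all transpositions of a matched slot with a free slot. Hence
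$$H=2tI+\Sigma-\tbinom{N'-2t}2I-K.$$
Here $\Sigma$ is the sum of all transpositions, and $K$ sums the transpositions of two matched slots, so $\|K\|\le2t^2$. All these operators commute with permutations of the slots.

Consider the isotypic component of a Young diagram whose first row has $N'-m$ boxes. On it, $\Sigma$ acts as the sum of the contents of the boxes, which is at least $\binom{N'-m}2-m^2$. If $m\le2t-1$, then $H\succeq(N'-6t^2)I\succeq(N/2)I$ on this component.

If $m\ge2t$, then $H=0$ on it. Indeed, $\chi\mapsto(L_a\chi)_a$ is an equivariant map into a quotient of the permutation module on $(2t-1)$-tuples of distinct slots. By Young's rule, that module contains only diagrams with $m\le2t-1$. ∎

Now fix a slot $s$. A vector $\chi$ on databases that match $s$ has *slices* $D\mapsto\chi(D+(sb,y))$, each a vector for the system on the other $N-2$ slots. The map $V$ acts on each slice as the corresponding map of that smaller system, and different slices have orthogonal images.

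Let $\mathcal H^s_t$ consist of the vectors whose slices are all harmonic with $t$ edges. Lemmas 6 and 7 apply slice by slice.

**Lemma 8.** *For $\psi\in\mathcal H_{\le t}$, there is a unique $\chi\in\mathcal H^s_{\le t}$ with $V\chi=V\psi$. It satisfies $\|\chi-C_s\psi\|=O(N^{-1/2})\|\psi\|$.*

*Proof.* Let $\psi'$ be the part of $\psi$ in which $s$ is matched. By harmonicity, $C_s\psi=\psi'+R_s\psi$, so $VC_s\psi=V\psi$. The slices of $C_s\psi$ have at most $t$ edges, which gives the existence and uniqueness of $\chi$. Let $\Pi^s$ be the orthogonal projector onto $\mathcal H^s_{\le t}$.

*Step 1: $\|(I-\Pi^s)C_s\psi\|=O(N^{-1/2})\|\psi\|$.* The slices of $\psi'$ are already harmonic. For $R_s\psi$ we may treat each database size separately, so let $\psi\in\mathcal H_j$.

The $(b,y)$-slice of $R_s\psi$ is $\sqrt{p_{sb}(y)/(N-2j-1)}\ \psi^b$, where $\psi^b$ is the restriction of $\psi$ to databases avoiding $s$ and $b$. In the smaller system, harmonicity of $\psi$ gives
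$$(L_a\psi^b)(D_0)=-\psi(D_0+as)-\psi(D_0+ab),$$
where the added edges are plain. Hence $\sum_a\|L_a\psi^b\|^2\le4\|\psi\|^2$. By Lemma 7, $\psi^b$ is within $O(N^{-1/2})\|\psi\|$ of a harmonic vector. The squared coefficients of the slices sum to at most $2$, which completes this step.

*Step 2: $\|\chi-\Pi^sC_s\psi\|=O(N^{-1/2})\|\psi\|$.* For $\eta\in\mathcal H^s_i$ and $\psi\in\mathcal H_j$, we compare $\langle V\eta,V\psi\rangle$ with $\langle\eta,C_s\psi\rangle$. Note that the databases of $\eta$ have $i+1$ edges.

- If $j\ge i+1$, then $\langle\eta,C_s\psi\rangle=\langle\eta,\psi\rangle$. Apply Lemma 6 with $\psi$ as the harmonic vector.
- If $j\le i$, use $V\psi=VC_s\psi$. Apply Lemma 6 in each slice, with the slice of $\eta$ as the harmonic vector.

The two inner products agree unless $j\in\{i,i+1\}$. In those cases they differ by $O(N^{-1/2})\|\eta\|\|\psi\|$. By the Cauchy–Schwarz inequality, the same bound holds for all $\eta\in\mathcal H^s_{\le t}$ and $\psi\in\mathcal H_{\le t}$.

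On the other hand, Lemma 6 gives
$$\langle V\eta,V\psi\rangle=\langle V\eta,V\chi\rangle=\langle\eta,\chi\rangle+O(N^{-1/2})\|\eta\|\|\psi\|.$$
Taking $\eta=\chi-\Pi^sC_s\psi$ finishes the proof. ∎

*Proof of Theorem 5.* We show by induction that the true state after $i$ queries is $V\psi_i$, where the database register of $\psi_i$ lies in $\mathcal H_{\le i}$. The estimates above are operator norm bounds. They remain valid with a workspace and with a superposition over $s$, so consider a query at one slot $s$.

Lemma 8 gives $\chi\in\mathcal H^s_{\le i}$ with $V\chi=V\psi_i$. The query produces the state $VP\chi$, and $P\chi$ again lies in $\mathcal H^s_{\le i}$. Write this state as $V\psi_{i+1}$ with $\psi_{i+1}\in\mathcal H_{\le i+1}$.

By uniqueness, the vector that Lemma 8 associates with $\psi_{i+1}$ is $P\chi$. Lemma 6 bounds all these norms by $2$, so
$$\|\chi-C_s\psi_i\|+\|P\chi-C_s\psi_{i+1}\|=O(N^{-1/2}).$$
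Hence $\|\psi_{i+1}-C_sPC_s\psi_i\|=O(N^{-1/2})$.

After $q$ queries, $\psi_q$ is therefore within $O(q/\sqrt N)$ of the state produced by the recording oracle. By Lemma 6, the acceptance probabilities computed from $\psi_q$ and from $V\psi_q$ differ by $O(q/N)$. ∎
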